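\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the SAGA-LD algorithm at low temperature:\\ polynomial mixing and selection of flat minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Langevin algorithms are used in non-convex optimization because their target law concentrates on the global minima as the temperature $\eps$ tends to $0$. We determine where SAGA-LD with a small step size $\eta$ actually concentrates. For $\eta\ll\eps$ it finds the global minima. For $\eta\gg\eps$ and a generic sum with sufficiently many terms, the Arrhenius law fails. Transition and mixing times are powers of $\eta/\eps$, and we find their exact exponents. The invariant law concentrates on the local minima that maximize a flatness index. This index depends only on the Hessians of the summands, so neither the values of the objective nor the barrier heights matter. Drawing the data without replacement restores the selection of global minima.
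\end{abstract}

\noindent\textbf{Keywords.} SAGA algorithm, Langevin dynamics, global optimization, metastability, mixing time, flat minima

\section{Introduction}\label{intro}

A classical way to minimize a non-convex function $U:\R^d\to\R$ is to simulate
\begin{equation}\label{lange}
dL_t=-F(L_t)\,dt+\sqrt{2\eps}\,dB_t,\qquad F=\nabla U,
\end{equation}
where $B$ is a Brownian motion and the temperature $\eps$ is small. The invariant density is proportional to $\exp(-U/\eps)$, so it concentrates on the global minimizers. The price is given by the Arrhenius law: crossing a barrier of height $h$ takes a time of about $\exp(h/\eps)$, see \cite{fw}.

When $F=\frac1N\sum_{i=1}^NF_i$, one prefers to evaluate a single $F_i$ per step, as in \cite{teh}. With step size $\eta$, the resulting gradient noise acts as an extra temperature of order $\eta$, and such noise can favour minima that are not global, see \cite{azizian}. SAGA \cite{saga} uses a table of stored gradients to make the gradient noise vanish at every minimum. One might therefore expect its Langevin version SAGA-LD \cite{dubey} to behave like \eqref{lange} for small $\eta$, however low the temperature is.

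Existing results do not decide this. Error bounds for SAGA-LD were obtained in \cite{chatterji} for convex $U$ and in \cite{difan} for dissipative $U$. Guarantees of global optimization for related algorithms are in \cite{raginsky,xu,kinoshita}. These non-convex analyses need a step size controlled by a spectral gap or a log-Sobolev constant, which is exponentially small in $1/\eps$ when $U$ has several wells. At a fixed step size, R\'asonyi \cite{rasonyi} proved that SAGA-LD has a limiting law and obeys a law of large numbers. He obtained the convergence rate $O(1/\ln n)$ and posed the true rate as an open problem.

We describe both the limiting law and the rate at low temperature. The expectation above turns out to be false for every small step size. The reason can already be seen when $F_i(x)=x$ for all $i$. Suppose that all gradients were stored at $x_0$ and that only the index $1$ is drawn for a long time. The iterate then drifts to the point where the table averages to zero, which is $-(N-1)x_0$. If the table is now refreshed, the same can happen again. Each round multiplies the distance from the minimum by a constant. It has probability $e^{-O(1/\eta)}$, \emph{whatever that distance is}. Logarithmically many rounds thus turn a thermal fluctuation into a macroscopic one.

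Power laws produced by products of random matrices go back to Kesten \cite{kesten}. They were linked to stochastic gradient descent in \cite{gurbuz,hodgkinson}, and polynomial exit times for linear recursions are proved in \cite{rhee}. The preference of stochastic gradient descent for flat minima has been explained by linear stability in \cite{wu} and by a diffusion model in \cite{mori}. These works concern a linear model, a single minimum, or tails at infinity. Here the statement is global and concerns the algorithm itself. Its main new ingredient is a controllability theorem: stale gradients alone can carry the iterate from the vicinity of any local minimum to any other one.

Section \ref{results} states the hypotheses and the main results, Theorems \ref{main} and \ref{gibbs}. The probabilistic arguments are in Section \ref{escape}. The deterministic facts that they use are proved in Section \ref{control}.

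\section{Definitions and results}\label{results}

Let $N\geq2$ and $\cN:=\{1,\ldots,N\}$. Let $U_i\in C^2(\R^d)$, $F_i:=\nabla U_i$, $U:=\frac1N\sum_iU_i$ and $F:=\nabla U$. We write $|\cdot|$ for the Euclidean norm and the associated operator norm, and $B(x,\delta)$ for a closed ball. Let $S_n$ be uniform on $\cN$ and $\xi_n$ standard Gaussian in $\R^d$, all independent of each other and of $X_0$. SAGA-LD at temperature $\eps$ is the recursion
\begin{equation}\label{state}
X_{n+1}=X_n-\frac{\eta}{N}\sum_{i=1}^NG_n^i-\eta\big(F_{S_n}(X_n)-G_n^{S_n}\big)+\sqrt{2\eta\eps}\,\xi_{n+1},
\end{equation}
where $G^i_n=F_i(Y^i_n)$ and
\[
Y_0^i=X_0,\qquad Y^i_{n+1}=1_{\{S_n\neq i\}}Y_n^i+1_{\{S_n=i\}}X_n .
\]
Then $Z_n:=(X_n,Y_n^1,\ldots,Y^N_n)$ is a Markov chain. We also start it from arbitrary states $z=(x,y^1,\ldots,y^N)$, and write $P_z$, $E_z$ accordingly. Put $\|z\|:=\max\{|x|,|y^1|,\ldots,|y^N|\}$ and $\hat x:=(x,\ldots,x)$.

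The first two assumptions are those of \cite{rasonyi}.

\begin{assumption}\label{dissip}
For some $c_1,c_2>0$ and all $x$, $\langle F(x),x\rangle\geq c_2|x|^2-c_1$.
\end{assumption}

\begin{assumption}\label{lip}
Every $F_i$ is Lipschitz continuous with constant $M$.
\end{assumption}

\begin{assumption}\label{morse}
All critical points of $U$ are non-degenerate, and at least two of them are local minima.
\end{assumption}

The set $\cC$ of critical points is then finite. Let $\cM\subset\cC$ be the set of local minima. For a given $m\in\cM$ we write $H_i:=\nabla^2U_i(m)$ and $H:=\nabla^2U(m)$.

\begin{assumption}\label{generic}
For each $m\in\cM$, the eigenvalues of $H$ are distinct, and no subspace other than $\{0\}$ and $\R^d$ is invariant under all of $H_1,\ldots,H_N$.
\end{assumption}

Assumption \ref{generic} is automatic for $d=1$ and generic for $d\geq2$. If the eigenvalues are distinct, it suffices that one $H_i$ has no zero entry in the eigenbasis of $H$.

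For small $\eta$ and every $0<\eps\leq1$, the chain $Z$ has a unique invariant law $\mu_*$; see \cite{rasonyi} for $(X,G)$, and Remark \ref{unique} below. Let $\upsilon_*$ be its first marginal. This is the law that ergodic averages of $X_n$ compute.

We now define the flatness index. A \emph{letter} is a pair $(A,t)$ with $\emptyset\neq A\subset\cN$ and $t\geq0$. It models $t/\eta$ steps in which only indices from $A$ are drawn. It acts on a state $z$ as follows: solve
\begin{equation}\label{ode}
\dot x(s)=-\frac1N\sum_{i\in A}F_i(x(s))-\frac1N\sum_{i\notin A}F_i(y^i),\qquad x(0)=x,
\end{equation}
and replace $x$ and every $y^i$, $i\in A$, by $x(t)$. A \emph{word} $w=(A_1,t_1)\cdots(A_k,t_k)$ acts letter by letter from the left, and this defines a map $\Phi_w$. Its duration and cost are
\[
|w|:=\sum_jt_j,\qquad \cost(w):=\sum_jt_j\ln\frac{N}{|A_j|}.
\]
Let $\phi_w(x)$ be the first component of $\Phi_w(\hat x)$. The letter $(\cN,0)$ maps $z$ to $\hat x$ at no cost. Hence the maps $\phi_w$ are closed under composition, and costs add up.

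Fix $m\in\cM$. Replacing $F_i(x)$ by $H_ix$ in \eqref{ode} turns $\Phi_w$ and $\phi_w$ into linear maps $\bJ_w$ and $J_w$. The \emph{flatness index} of $m$ is
\begin{equation}\label{index}
a_m:=\sup\Big\{a\geq0:\ \sup_w|J_w|^ae^{-\cost(w)}<\infty\Big\}.
\end{equation}
It is the least cost per unit of logarithmic amplification. The next result explains its name.

\begin{proposition}\label{flat}
The number $a_m$ depends only on $(H_1,\ldots,H_N)$, and it is divided by $s$ when these matrices are multiplied by $s>0$. Put $\Lambda_m:=|H|$ and $M_m:=\max_i|H_i|$. If $N\geq8M_m/\Lambda_m$ then
\[
\frac1{2M_m}\leq a_m\leq\frac6{\Lambda_m}\ln\frac{16M_m}{\Lambda_m}.
\]
\end{proposition}

Let $a^*\geq a^{**}$ be the two largest of the numbers $a_m$, counted with multiplicity. Fix $\delta>0$ such that the balls $B(m,\delta)$, $m\in\cM$, are disjoint. For $X_0=m$, let $T_m$ be the first time at which $X_n$ enters one of the other balls. Fix also a ball containing $\cM$. Let $t_{\rm mix}$ be the least $n$ such that $d_{TV}(\mathrm{Law}(Z_n),\mu_*)\leq1/4$ for every $X_0$ in this ball, where $d_{TV}$ is the total variation distance.

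By the \emph{cold limit} we mean that $\eta\to0$ and $\eps/\eta\to0$, with no further relation between them and with $U_1,\ldots,U_N$ fixed. Put
\[
\ell:=\frac1{2\eta}\ln\frac\eta\eps .
\]

\begin{theorem}\label{main}
Let Assumptions \ref{dissip}--\ref{generic} hold. There is $N_0$, depending only on $U$ and $M$, such that for $N\geq N_0$ all $a_m$ lie in $(0,\infty)$ and the following statements hold in the cold limit.
\begin{enumerate}
\item[(i)] For each $m\in\cM$, $E[T_m]=e^{(a_m+o(1))\ell}$.
\item[(ii)] For each $m\in\cM$,
\[
\upsilon_*(B(m,\delta))=e^{-(a^*-a_m+o(1))\ell},
\]
and the mass outside these balls is at most $e^{-(a^*+o(1))\ell}$.
\item[(iii)] $t_{\rm mix}=e^{(a^{**}+o(1))\ell}$. Moreover, for all $n$ and with $C$ independent of $\eta,\eps$,
\[
d_{TV}(\mathrm{Law}(Z_n),\mu_*)\leq C\big(1+E[|X_0|^2]\big)\exp\big(-n\,e^{-(a^{**}+o(1))\ell}\big).
\]
\end{enumerate}
\end{theorem}

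The theorem covers a fixed small step size. For instance, (iii) says that for each $\gamma>0$ there is $\eta_0>0$ such that
\[
(\eta/\eps)^{(a^{**}-\gamma)/(2\eta)}\leq t_{\rm mix}\leq(\eta/\eps)^{(a^{**}+\gamma)/(2\eta)}
\qquad\mbox{if }\eta\leq\eta_0,\ \eps\leq\eta_0\eta .
\]
So the mixing time is polynomial in $1/\eps$. Throughout the cold limit $\ell=o(1/\eps)$, so these times are far shorter than those of \eqref{lange}. The lower bound in (iii) will be proved for $X_n$ alone, hence (iii) also holds for $X_n$ and for $(X_n,G_n)$.

The second theorem shows that both $\eta\gg\eps$ and sampling with replacement are needed for this behaviour. \emph{Reshuffling} means that $(S_{jN},\ldots,S_{jN+N-1})$, $j\geq0$, are independent uniform permutations of $\cN$. In that case $\mu_*$ denotes any invariant law of the chain $(Z_{jN})_{j\geq0}$.

\begin{theorem}\label{gibbs}
Let Assumptions \ref{dissip}--\ref{morse} hold and let $\eta,\eps\to0$. Suppose that either
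\begin{enumerate}
\item[(a)] the $S_n$ are independent and $\eta/\eps\to0$, or
\item[(b)] reshuffling is used, with no relation between $\eta$ and $\eps$.
\end{enumerate}
Then the $\upsilon_*$-mass of every neighbourhood of the set of global minimizers of $U$ tends to $1$.
\end{theorem}

The two theorems locate the largest step size at which SAGA-LD is a global optimizer.

\begin{corollary}\label{threshold}
In the setting of Theorem \ref{main}, suppose that $a_m<a^*$ for every global minimizer $m$. For each $\gamma>0$ there is $K$ with the following property. If $\eta,\eps\leq1/K$, then the $\upsilon_*$-mass within distance $\delta$ of the global minimizers is at least $1-\gamma$ when $\eta\leq\eps/K$, and at most $\gamma$ when $\eta\geq K\eps$.
\end{corollary}

\begin{remark}{\rm
Let $d=1$, $N\geq N_0$ and $U_i(x)=U(x)+b_ix$ with $\sum_ib_i=0$. By Proposition \ref{flat}, $a_m=\kappa_N/U''(m)$ with $1/2\leq\kappa_N\leq17$. In the cold limit SAGA-LD therefore selects a minimum of smallest curvature, even if it is the highest local minimum and its well is very shallow. This happens even when all $b_i=0$, so that there was no gradient noise to reduce. In any dimension, a minimum $m$ with $a_m=a^*$ satisfies
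\[
\Lambda_m\leq12\ln(16M_m/\Lambda_m)\min_{m'\in\cM}M_{m'}.
\]
}\end{remark}

\begin{remark}{\rm
Assumption \ref{generic} cannot simply be omitted. If $U_i(x_1,x_2)=u(x_1)+\Lambda x_2^2/2$, a large $\Lambda$ makes $a_m$ small but has no effect on the first coordinate. Our results are asymptotic for fixed $N$ and $d$, and the exponents $a_m/(2\eta)$ are large. We do not treat small $N$ in Theorem \ref{main}, the window where $\eta/\eps$ tends to a positive constant, or $N$ growing with $1/\eta$.
}\end{remark}

\section{Escape construction}\label{escape}

Assumptions \ref{dissip}--\ref{morse} hold from now on, $\eta$ is small and $\eps\leq1$. The positive constants $C$ and $\kappa$ may change from line to line. They may depend on $U_1,\ldots,U_N$ and on quantities fixed earlier in an argument, but not on $\eta$, $\eps$ or the initial state. Put
\[
r:=\sqrt{\eps/\eta},\qquad \Delta(z):=\min_{c\in\cC}\|z-\hat c\|,\qquad \tau_E:=\min\{n\geq1:Z_n\in E\}.
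\]
Thus $\ell=\eta^{-1}\ln(1/r)$. In the cold limit, both $1/\eta$ and $\eta^{-1/2}\ln(1/r)$ are $o(\ell)$.

Let $\psi_t$ be the flow of $\dot x=-F(x)$. Assumptions \ref{dissip} and \ref{morse} give
\begin{equation}\label{basic}
|F(x)|\geq\kappa\,\dist(x,\cC),\qquad|\psi_t(x)|^2\leq e^{-2c_2t}|x|^2+c_1/c_2 .
\end{equation}
For $m\in\cM$ we have $\sum_iF_i(y^i)=\sum_iH_i(y^i-m)+o(\|z-\hat m\|)$. By Gronwall's lemma,
\begin{equation}\label{lin}
\Phi_w(z)=\hat m+\bJ_w(z-\hat m)+o(\|z-\hat m\|),\qquad z\to\hat m,
\end{equation}
uniformly over words of bounded duration.

The plan is as follows. The Gaussian noise moves the chain by a distance of order $r$ with probability $e^{-O(1/\eta)}$ (Lemma \ref{small}). The indices make it follow a word $w$ with probability about $e^{-\cost(w)/\eta}$ (Lemma \ref{track}). On the scale $e^{\ell}$, any bounded number of such operations is free. The only expensive part of a transition is then the growth of $|X_n-m|$ from $r$ to order $1$. Propositions \ref{stay} and \ref{go} give matching bounds for its probability.

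\subsection{Comparison and moment estimates}

We realize the noise in \eqref{state} as $\beta((n+1)\eta)-\beta(n\eta)$, where $\beta:=\sqrt{2\eps}B$. Let $|\beta|_T$ and $\omega_T$ be the supremum norm and the modulus of continuity of $\beta$ on $[0,T]$. Define $\Phi_w^\beta$ in the same way as $\Phi_w$, but with the increments of $\beta$ on $[0,|w|]$ added to those of $x(\cdot)$ in \eqref{ode}.

\begin{lemma}\label{compare}
Split the first $n$ steps into $k$ consecutive blocks of at most $h/\eta$ steps each, where $kh\leq T$. Let $w$ be the word whose $j$th letter consists of the set $A_j$ of indices drawn in block $j$ and of $\eta$ times the length of that block. Let $Z_0=z$, $c\in\cC$ and $R:=\|z-\hat c\|+|\beta|_T$. Then
\begin{equation}\label{cmp1}
\max_{l\leq n}\|Z_l-\hat c\|\leq C_TR,\qquad\|Z_n-\Phi^\beta_w(z)\|\leq C_T\big(hR+\omega_T(h)\big),
\end{equation}
and
\begin{equation}\label{cmp2}
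\|Z_n-\Phi_w(z)\|\leq C_T\big(h\|z-\hat c\|+|\beta|_T\big).
\end{equation}
\end{lemma}

\begin{proof}
The drifts of both systems are $3M$-Lipschitz in the state and vanish at $\hat c$. Gronwall's lemma gives the first bound, as well as its analogue for the path $(x(t),y^1(t),\ldots,y^N(t))$ that defines $\Phi_w^\beta(z)$. Hence both $X$ and $x(\cdot)$ oscillate by at most $\Omega:=C_ThR+\omega_T(h)$ within a block.

Let $e_j$ be the largest distance between $X$ and $x(\cdot)$ at the ends of the first $j$ blocks, with $e_0=0$. At the end of block $j$, corresponding table entries differ by at most $e_j+\Omega$. Let $g_j^i$ be the value of $|x(t)-y^i(t)|$ at that moment.

During block $j+1$, the entries with $i\notin A_{j+1}$ do not move. For $i\in A_{j+1}$, the points $X$, $Y^i$ and $x(t)=y^i(t)$ all stay within $e_j+\Omega+g^i_j$ of the value of $x(\cdot)$ at the end of block $j$. Comparing the drifts, we get
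\[
e_{j+1}\leq e_j+Ch\Big(e_j+\Omega+\sum_{i\in A_{j+1}}g_j^i\Big).
\]
For fixed $i$, the numbers $g_j^i$ that occur here are displacements of $x(\cdot)$ over disjoint runs of blocks. The first of them may also contain the initial gap $|x-y^i|\leq2R$. Their sum is thus at most $2R+k\Omega$. Since $kh\leq T$, it follows that $e_k\leq C_T(hR+\Omega)$, which proves \eqref{cmp1}.

Finally, $\omega_T\leq2|\beta|_T$, and $\|\Phi^\beta_w(z)-\Phi_w(z)\|\leq C_T|\beta|_T$ by Gronwall's lemma. This gives \eqref{cmp2}.
\end{proof}

Call a block \emph{full} if every index is drawn in it. Put $b:=N\lceil\eta^{-1/2}\rceil$.

\begin{lemma}\label{moment}
For all $z$ and $n$, $E_z[\|Z_n\|^2]\leq Ce^{-\kappa\eta n}\|z\|^2+C$. The same holds under reshuffling.
\end{lemma}

\begin{proof}
Choose $T$ with $e^{-2c_2T}\leq1/8$, and let $n'$ be the least multiple of $b$ with $n'\eta\geq T$. Use blocks of $b$ steps. The probability that one of the first $n'/b$ blocks is not full is at most $(n'/b)N(1-1/N)^b$, which tends to $0$ with $\eta$. Under reshuffling it is $0$.

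If all blocks are full, then $\Phi_w(z)=\widehat{\psi_{n'\eta}(x)}$, and we use \eqref{cmp2} and \eqref{basic}. Otherwise we use the first bound in \eqref{cmp1}. For small $\eta$ this yields $E_z[\|Z_{n'}\|^2]\leq\|z\|^2/2+C$. Iterate this inequality, and use \eqref{cmp1} for the intermediate times.
\end{proof}

The chain is Feller, so invariant laws exist. By Lemma \ref{moment}, their second moments are bounded uniformly in $\eta$ and $\eps$. The next lemma is a standard consequence of such a drift estimate.

\begin{lemma}\label{trials}
There are $R_0$ and $C$ such that the following hold for $n\geq C/\eta$, $0<q\leq1/2$ and $j\geq0$.
\begin{enumerate}
\item[(a)] If $P_z(\tau_E\leq n)\geq q$ whenever $\|z\|\leq R_0$, then $P_z(\tau_E>jn)\leq(1+\|z\|^2)e^{-jq/2}$ for all $z$.
\item[(b)] If some probability $\nu$ satisfies $P_z(Z_n\in\cdot)\geq q\nu$ whenever $\|z\|\leq R_0$, then $d_{TV}(P_z(Z_{jn}\in\cdot),\mu)\leq(C+\|z\|^2)e^{-jq/2}$ for all $z$ and every invariant law $\mu$.
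\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q$ be a sub-Markov kernel and $v\geq0$ a function with $Qv\leq v/2+K$, where $K\geq1$. Suppose that $Q1\leq1-q$ on $\{v\leq8K\}$. Considering this set and its complement separately, one checks that
\[
Q(v+2K/q)\leq(1-q/2)(v+2K/q).
\]
Hence $Q^j1\leq(1+v)e^{-jq/2}$.

For (a), let $Q$ be the $n$-step kernel killed at $\tau_E$, and let $v=\|z\|^2$. For (b), run two copies of the $n$-step chain. Couple them so that they meet with probability at least $q$ when both start in the ball of radius $R_0$, kill the pair when they meet, and let $v=\|z\|^2+\|z'\|^2$. Then integrate over $z'$ with respect to $\mu$. In both cases Lemma \ref{moment} supplies $K$.
\end{proof}

\subsection{Steering the chain}

The following lemma refines the coupling event of \cite{rasonyi}, in which the whole table is rewritten in $N$ prescribed steps.

\begin{lemma}\label{small}
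Let $n_1:=\lceil1/\eta\rceil+N$, and let $\nu_u$ be the uniform law on $\{z:\|z-\hat u\|\leq\eta r\}$. For every $K$ there is $C_K$ such that, if $c\in\cC$, $\|z-\hat c\|\leq Kr$ and $|u-c|\leq Kr$, then
\[
P_z(Z_{n_1}\in\cdot)\geq e^{-C_K/\eta}\nu_u .
\]
\end{lemma}

\begin{proof}
Condition on the indices, and put $u_j:=x+\min\{1,j\eta\}(u-x)$. Suppose that $X_l\in B(u_l,\eta r)$ for all $l\leq j$. Then $\|Z_j-\hat c\|\leq(K+1)r$. So $X_{j+1}$ is conditionally Gaussian with covariance $2(\eta r)^2I$, and its mean is within $(1+2K+3M(K+1))\eta r$ of $u_{j+1}$. Its conditional law therefore dominates $\kappa_K$ times the uniform law on $B(u_{j+1},\eta r)$.

It follows that the law of $(X_1,\ldots,X_{n_1})$ dominates $\kappa_K^{n_1}$ times the product of these uniform laws. With probability $N^{-N}$ the last $N$ indices are $1,\ldots,N$, and then $Z_{n_1}=(X_{n_1},X_{n_1-N},\ldots,X_{n_1-1})$.
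\end{proof}

\begin{remark}\label{unique}{\rm
Fix $\eta$ and $\eps$. By Lemma \ref{moment} and by Lemma \ref{small} with a large $K$, the hypothesis of Lemma \ref{trials}(b) holds for some $n$ and $q$. Hence $\mu_*$ is unique, and the chain converges to it geometrically from every initial state.
}\end{remark}

\begin{lemma}\label{track}
For every word $w$ there are $C_w$ and a deterministic time $1\leq n_w\leq C_w/\eta$ such that, for all $z$,
\[
P_z\Big(\big\|Z_{n_w}-\widehat{\phi_w(x)}\big\|\leq C_w\sqrt\eta\,(\Delta(z)+r)\Big)\geq\exp\Big(-\frac{\cost(w)}\eta-\frac{C_w}{\sqrt\eta}\Big).
\]
\end{lemma}

\begin{proof}
Add the letter $(\cN,0)$ at both ends of $w$, so that $\Phi_w(z)=\widehat{\phi_w(x)}$. Put $h:=b\eta\leq2N\sqrt\eta$. To each letter $(A,t)$ allot $\lfloor t/h\rfloor+1$ blocks of $b$ steps, and require that the set of indices drawn in each of these blocks be exactly $A$. For one block this has probability at least
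\[
(|A|/N)^b\big(1-N(1-1/N)^b\big)\geq\tfrac12(|A|/N)^b .
\]
So the whole requirement has probability at least $\exp(-\cost(w)/\eta-C/\sqrt\eta)$.

On this event the word of Lemma \ref{compare} acts as $w$ does, with each letter prolonged by at most $h$. The prolongation changes $\Phi_w(z)$ by at most $Ch\Delta(z)$. Independently of the indices, $|\beta|_T\leq C\sqrt\eps=C\sqrt\eta\,r$ with probability at least $1/2$, where $T$ bounds the total duration. Now apply \eqref{cmp2}.
\end{proof}

When the event in Lemma \ref{track} occurs, we say that the chain \emph{follows} $w$. Until the end of Subsection \ref{last} we work in the cold limit, and we put
\[
D_m:=\{z:\|z-\hat m\|\leq r\},\qquad D:=\bigcup_{m\in\cM}D_m,\qquad n_*:=\lceil\ell^2\rceil .
\]

\begin{lemma}\label{descent}
For every $R$, $\inf_{\|z\|\leq R}P_z(\tau_D\leq n_*)\geq e^{-o(\ell)}$.
\end{lemma}

\begin{proof}
For $z\in D$ this follows from Lemma \ref{small}. Otherwise we perform rounds of two kinds until $D$ is reached. We monitor
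\[
\Psi(z):=U(x)+\|z-\hat x\|^2,\qquad\mbox{which satisfies}\quad\dist(\Psi(z),U(\cC))\leq C\Delta(z)^2 .
\]

If $\Delta(z)>r$, follow the word $(\cN,1)$. The new state $z'$ is within $C\sqrt\eta\,\Delta(z)$ of $\widehat{\psi_1(x)}$. For $t\leq1$, the distances $\dist(\psi_t(x),\cC)$ and $\dist(x,\cC)$ agree up to a factor $e^M$. Hence, by \eqref{basic},
\[
\Psi(z')\leq U(\psi_1(x))+C\sqrt\eta\,\Delta(z)^2\leq U(x)-\kappa\,\dist(x,\cC)^2+C\sqrt\eta\,\Delta(z)^2 .
\]
Since $\Delta(z)\leq\dist(x,\cC)+\|z-\hat x\|$, this gives $\Psi(z')\leq\Psi(z)-\kappa\Delta(z)^2$.

Suppose instead that $\|z-\hat c\|\leq r$ with $c\in\cC\setminus\cM$. Take a unit eigenvector $e$ of $\nabla^2U(c)$ with a negative eigenvalue, and apply Lemma \ref{small} with $u=c+Kre$. For a large fixed $K$, Taylor's formula gives $\Psi(z')\leq U(c)-(M+1)r^2$. On the other hand, $\Psi\geq U(c)-Mr^2/2$ within distance $r$ of $\hat c$. So $\Psi$ drops by at least $r^2$. As $\Psi$ decreases in every round, this happens at most once for each $c$.

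Put $g(s):=r^2+\dist(s,U(\cC))$. Every round lowers $\Psi$ by at least $\kappa g(\Psi)$. As $g$ is $1$-Lipschitz, the integral of $1/g$ over the interval crossed in one round is at least $\kappa/(1+\kappa)$. Its integral from $\min U$ to $\max_{\|z\|\leq R}\Psi(z)$ is at most $C\ln(1/r)$.

So $D$ is reached after at most $C\ln(1/r)$ rounds, which take at most $C\ell\leq n_*$ steps. By the Markov property, all rounds succeed with probability at least $\exp(-C\eta^{-1/2}\ln(1/r)-C/\eta)$.
\end{proof}

\subsection{Leaving a minimum}

In this subsection and the next one, the hypotheses of Theorem \ref{main} hold, with $N_0$ large enough for Propositions \ref{flat} and \ref{reach}. Let
\[
\sigma_m:=\min\{n:\|Z_n-\hat m\|>\delta\}.
\]

\begin{proposition}\label{stay}
Uniformly in $z\in D_m$ and $n\geq1$,
\begin{equation}\label{exit}
P_z(\sigma_m\leq n)\leq n\,e^{-(a_m+o(1))\ell}.
\end{equation}
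Moreover, there is $K$ such that eventually $P_z(\|Z_n-\hat m\|\leq Kr)\geq1/2$ for all $z\in D_m$ and $n\leq2n_*$.
\end{proposition}

\begin{proof}
Fix $0<a<a_m$ and put $p:=a/\eta$. By Lemma \ref{contract} there is $T$ such that $\|\bJ_w\|\leq\frac18e^{\cost(w)/a}$ whenever $|w|\geq T$.

Take $k$ blocks of $\lceil T/(k\eta)\rceil$ steps each. Let $n_2$ be their total length and let $w$ be the random word of Lemma \ref{compare}. For small $\eta$ we have $T\leq|w|\leq2T$. By \eqref{cmp2} and \eqref{lin} we can fix $k$ and $\delta_1\in(0,\delta]$ such that
\[
\|Z_{n_2}-\hat m\|\leq\big(\|\bJ_w\|+\tfrac14\big)\|z-\hat m\|+C|\beta|_{2T}\qquad\mbox{if }\|z-\hat m\|\leq\delta_1 .
\]
The word $w$ takes at most $2^{Nk}$ values, and a value $w'$ has probability at most $e^{-\cost(w')/\eta}$. Consequently, once $p\geq Nk$,
\[
E[\|\bJ_w\|^p]\leq2^{Nk}8^{-p}\leq4^{-p}.
\]
The $L^p$ norm of $|\beta|_{2T}$ is at most $C\sqrt{\eps p}\leq Cr$. Hence
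\begin{equation}\label{lp}
E_z\big[\|Z_{n_2}-\hat m\|^p\big]^{1/p}\leq\tfrac12\|z-\hat m\|+Cr\qquad\mbox{if }\|z-\hat m\|\leq\delta_1 .
\end{equation}

Now let $z\in D_m$, and let $\sigma\leq\sigma_m$ be the first time at which $\|Z_n-\hat m\|>\delta_1$. Let $\rho_j$ be the $L^p$ norm of $\|Z_{jn_2}-\hat m\|1_{\{\sigma>jn_2\}}$. The Markov property, \eqref{lp} and Minkowski's inequality give $\rho_{j+1}\leq\rho_j/2+Cr$. So $\rho_j\leq Cr$ for all $j$. Applying the first bound of \eqref{cmp1} for $jn_2<n\leq(j+1)n_2$, we obtain
\[
\sup_nE_z\big[\|Z_n-\hat m\|^p1_{\{\sigma\geq n\}}\big]^{1/p}\leq Cr .
\]
By Markov's inequality, $P_z(\sigma=n)\leq(Cr/\delta_1)^p=e^{-(a+o(1))\ell}$. Since $a<a_m$ was arbitrary, \eqref{exit} follows.

For the last statement keep one value of $a$ fixed. Then
\[
P_z(\|Z_n-\hat m\|>2Cr)\leq2^{-p}+P_z(\sigma<n),
\]
and the right-hand side tends to $0$ uniformly in $n\leq2n_*$.
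\end{proof}

\begin{proposition}\label{go}
For all distinct $m,m'\in\cM$,
\[
\inf_{z\in D_m}P_z(\tau_{D_{m'}}\leq n_*)\geq e^{-(a_m+o(1))\ell}.
\]
\end{proposition}

\begin{proof}
Fix $a>a_m$. Let $\delta_0$ be given by Proposition \ref{reach}, and let $\mathcal W$ be the finite set of words given by Lemma \ref{amplify}. Using \eqref{lin}, choose $\delta_1>0$ such that, for all $w\in\mathcal W$,
\[
(|J_w|+1)\delta_1\leq\delta_0,\qquad|\phi_w(x)-m-J_w(x-m)|\leq\tfrac12|x-m|\quad\mbox{on }B(m,\delta_1).
\]
Call $z$ \emph{admissible} if $|x-m|\geq r$ and $\|z-\hat m\|\leq2|x-m|$. By Lemma \ref{small} with $|u-m|=2r$, the chain moves from $D_m$ to an admissible state with $|x-m|\leq3r$ with probability at least $e^{-C/\eta}$.

\emph{Amplification.} Let $z$ be admissible and $|x-m|\leq\delta_1$. Follow a word $w\in\mathcal W$ for which
\[
g:=|J_w(x-m)|\geq4e^{\cost(w)/a}|x-m|.
\]
We have $\Delta(z)+r\leq3|x-m|$. So for small $\eta$, every component of the new state $z'$ is within $|x-m|\leq g/4$ of $m+J_w(x-m)$. Therefore $z'$ is admissible, and
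\[
3e^{\cost(w)/a}|x-m|\leq|x'-m|\leq\delta_0 .
\]
By Lemma \ref{track}, this round succeeds with probability at least $(3e^{\cost(w)/a})^{-\alpha}$, where $\alpha:=a/\eta+C/\sqrt\eta$.

Repeat such rounds until $|x-m|>\delta_1$. At most $C\ln(1/r)$ rounds are needed. By backward induction, the probability of completing all remaining rounds from an admissible $z$ is at least $(|x-m|/\delta_0)^\alpha$. The whole stage thus has probability at least
\[
(r/\delta_0)^\alpha=e^{-(a+o(1))\ell}.
\]

\emph{Transfer.} Choose $\rho>0$ and $\theta<1$ such that $|\psi_1(x)-m'|\leq\theta|x-m'|$ on $B(m',\rho)$. By Proposition \ref{reach} and compactness, there is a finite set of words such that every $x$ with $\delta_1\leq|x-m|\leq\delta_0$ is mapped into $B(m',\rho/2)$ by one of them. Following that word leads to a state with $\|z-\hat m'\|\leq\rho$. This has probability at least $e^{-C/\eta}$.

\emph{Relaxation.} As long as $r<\|z-\hat m'\|\leq\rho$, following $(\cN,1)$ multiplies $\|z-\hat m'\|$ by at most $\theta+C\sqrt\eta$. So $D_{m'}$ is reached in at most $C\ln(1/r)$ further rounds, with probability at least $e^{-o(\ell)}$.

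All stages together take at most $C\ell\leq n_*$ steps. Since $a>a_m$ was arbitrary, the proof is complete.
\end{proof}

\subsection{Final steps}\label{last}

\begin{claim}\label{excursion}
Uniformly in $z\in D_m$,
\[
E_z[\tau_D]\leq e^{o(\ell)},\qquad E_z\big[\tau_D1_{\{\sigma_m\leq\tau_D\}}\big]\leq e^{-(a_m+o(1))\ell}.
\]
\end{claim}

\begin{proof}
By Lemmas \ref{descent} and \ref{trials}(a), $P_z(\tau_D>jn_*)\leq Ce^{-jq/2}$ for some $q=e^{-o(\ell)}$. Put $n_3:=n_*\lceil\ell^3/q\rceil=e^{o(\ell)}$. Then eventually $E_z[\tau_D1_{\{\tau_D>n_3\}}]\leq e^{-\ell^2}$, which gives the first bound. The second expectation is at most $n_3P_z(\sigma_m\leq n_3)+e^{-\ell^2}$, and \eqref{exit} applies.
\end{proof}

As in \cite{fw}, we study the invariant law through the chain observed at its successive visits to $D$. We use two standard facts, see Chapter 10 of \cite{mt}. The restriction of $\mu_*$ to $D$ is invariant for this induced chain. And, since $D$ is reached almost surely from every state, Kac's formula holds:
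\begin{equation}\label{kac}
\mu_*(E)=\int_DE_z\Big[\sum_{n=0}^{\tau_D-1}1_E(Z_n)\Big]\mu_*(dz).
\end{equation}
Let $D$ be the disjoint union of $D'$ and $D''$. A passage from $D'$ to $D''$ within $n$ steps forces one of the first $n$ steps of the induced chain to go from $D'$ to $D''$. In stationarity, the flows between $D'$ and $D''$ in the two directions are equal. Hence
\begin{equation}\label{flux}
\int_{D'}P_z(\tau_{D''}\leq n)\,\mu_*(dz)\leq n\int_{D''}P_z(Z_{\tau_D}\in D')\,\mu_*(dz).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Since $T_m\geq\sigma_m$, the lower bound follows from \eqref{exit}. For the upper bound, let $\|z\|\leq R_0$. By Lemma \ref{descent} and Proposition \ref{go}, the chain reaches $D\setminus D_m$ within $2n_*$ steps with probability at least $e^{-(a_m+o(1))\ell}$. Now apply Lemma \ref{trials}(a).

(ii) Use \eqref{flux} with $D''=D_{m'}$ and $n=n_*$. Starting in $D_{m'}$, the event $Z_{\tau_D}\in D'$ implies $\sigma_{m'}\leq\tau_D$. So Proposition \ref{go} and Claim \ref{excursion} give
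\[
\mu_*(D_m)e^{-a_m\ell}\leq e^{o(\ell)}\mu_*(D_{m'})e^{-a_{m'}\ell}\qquad\mbox{for all }m\neq m'.
\]
By \eqref{kac} for the whole space, $e^{-o(\ell)}\leq\mu_*(D)\leq1$. These two facts imply
\begin{equation}\label{cores}
\mu_*(D_m)=e^{-(a^*-a_m+o(1))\ell},
\end{equation}
which proves the lower bound in (ii).

Consider now the excursions in \eqref{kac} that start in some $D_{m'}$ and have $\sigma_{m'}\leq\tau_D$. By \eqref{cores} and Claim \ref{excursion}, their total contribution is at most $e^{-(a^*+o(1))\ell}$. The remaining excursions from $D_m$ keep $X_n$ in $B(m,\delta)$, and they contribute at most $\mu_*(D_m)e^{o(\ell)}$. This proves both upper bounds.

(iii) Choose $m^*$ with $a_{m^*}=a^*$, and let $\|z\|\leq R_0$. By Lemma \ref{descent} and Proposition \ref{go}, the chain reaches $D_{m^*}$ within $2n_*$ steps with probability at least $e^{-(a^{**}+o(1))\ell}$. By the strong Markov property and Proposition \ref{stay}, we then have $\|Z_{2n_*}-\hat m^*\|\leq Kr$ with conditional probability at least $1/2$. Lemma \ref{small} now gives
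\[
P_z(Z_{2n_*+n_1}\in\cdot)\geq e^{-(a^{**}+o(1))\ell}\nu_{m^*}.
\]
Since $2n_*+n_1=e^{o(\ell)}$, Lemma \ref{trials}(b) yields the upper bounds in (iii).

For the lower bound, note that two of the minima satisfy $a_m\geq a^{**}$. For one of them, $\upsilon_*(B(m,\delta))\leq1/2$. Start from $X_0=m$ and fix $\gamma>0$. By \eqref{exit}, $P(X_n\in B(m,\delta))\to1$ uniformly in $n\leq e^{(a^{**}-\gamma)\ell}$. So eventually $t_{\rm mix}>e^{(a^{**}-\gamma)\ell}$.
\end{proof}

\subsection{When global minima are selected}

Put $I(\varphi):=\frac14\int|\dot\varphi+F(\varphi)|^2\,dt$. On a bounded time interval, the solution of \eqref{lange} satisfies the large deviation principle with speed $1/\eps$ and good rate function $I$, restricted to paths with the given starting point; see \cite{fw} or Section 5.6 of \cite{dz}. Let $V(x,y)$ be the infimum of $I$ over paths of any duration from $x$ to $y$. This is a continuous function. For a path from $x$ to $y$,
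\begin{equation}\label{action}
I(\varphi)=\frac14\int\big(|\dot\varphi|^2+|F(\varphi)|^2\big)dt+\frac{U(y)-U(x)}2 .
\end{equation}
By time reversal, $W(x,y):=U(x)+V(x,y)$ is symmetric.

\begin{proof}[Proof of Theorem \ref{gibbs}]
Put $n_0:=N\lceil1/(N\eta)\rceil$ and $\zeta_j:=Z_{jn_0}$. Let $L$ solve \eqref{lange} with $L_0=x$, driven by the same noise $\beta$. We first show that, for all $T,R,\gamma>0$,
\begin{equation}\label{equiv}
\eps\ln\sup_{\|z\|\leq R}P_z\Big(\max_{1\leq j\leq T}\|\zeta_j-\hat L_j\|>\gamma\Big)\to-\infty .
\end{equation}
Fix a small $h$. Split each group of $n_0$ steps into blocks whose lengths are multiples of $N$ and lie between $h/(4\eta)$ and $h/\eta$. In case (b) all blocks are full. In case (a) a block fails to be full with probability at most $Ne^{-h/(4N\eta)}$, which is negligible in \eqref{equiv} because $\eps/\eta\to\infty$.

If all blocks are full, \eqref{cmp1} bounds the maximum in \eqref{equiv} by
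\[
C_T\big(h(1+R+|\beta|_{T'})+\omega_{T'}(h)\big),\qquad T':=4(T+1).
\]
The same bound covers the mismatch between the times $j$ and $jn_0\eta$. For small $h$, this quantity exceeds $\gamma$ with probability at most $Ch^{-1}e^{-\kappa\gamma^2/(h\eps)}$. Letting $h\to0$ proves \eqref{equiv}.

We draw two conclusions. First, along any convergent sequence of initial states, $(\zeta_j)_{1\leq j\leq T}$ satisfies the same large deviation principle as $(\hat L_j)_{1\leq j\leq T}$. Second, the laws $\mu_*$ are tight by Lemma \ref{moment}, and each limit point is invariant under $z\mapsto\widehat{\psi_1(x)}$. Since $U(\psi_1(x))<U(x)$ outside $\cC$, each limit point is carried by $\{\hat c:c\in\cC\}$.

Fix $\gamma>0$. For this proof put $D_c:=\{z:\|z-\hat c\|<\rho\}$ and $D:=\bigcup_{c\in\cC}D_c$, with a small fixed $\rho$, and let hitting times refer to $\zeta$. We have just seen that $\mu_*(D)\to1$. If $\rho$ is small enough and $T$ is large enough, then eventually, for all $c\neq c'$ and $z\in D_c$,
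\begin{equation}\label{fwbounds}
P_z(\tau_{D_{c'}}\leq T)\geq e^{-(V(c,c')+2\gamma)/\eps},\qquad P_z(\zeta_{\tau_D}\in D_{c'})\leq e^{-(V(c,c')-2\gamma)/\eps}.
\end{equation}
For the first bound, use a path that goes straight from $x$ to $c$, continues almost optimally to $c'$, and rests there. For the second bound on the event $\{\tau_D\leq T\}$, use the continuity of $V$. The event $\{\tau_D>T\}$ is negligible for large $T$. Indeed, by \eqref{basic}, every unit time interval that starts at distance at least $\rho$ from $\cC$ adds at least $\kappa\rho^2$ to the integral in \eqref{action}, and $U$ is bounded below.

Put $f(c):=\mu_*(D_c)e^{U(c)/\eps}$, and split $\cC$ into non-empty sets $\cC'$ and $\cC''$. Inequality \eqref{flux} uses only stationarity, so it holds for $\zeta$. Together with \eqref{fwbounds} and the symmetry of $W$, it gives
\[
\max_{c\in\cC',\,c'\in\cC''}f(c)e^{-W(c,c')/\eps}\leq e^{5\gamma/\eps}\max_{c\in\cC',\,c'\in\cC''}f(c')e^{-W(c,c')/\eps}.
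\]
Taking on the left a pair that minimizes $W$, we get $\min_{\cC'}f\leq e^{5\gamma/\eps}\max_{\cC''}f$. Apply this with $\cC'$ consisting of the $j$ points with the largest values of $f$, for each $j$. It follows that $\max f\leq e^{5|\cC|\gamma/\eps}\min f$, and so
\[
\mu_*(D_c)\leq\exp\big((\min U-U(c)+5|\cC|\gamma)/\eps\big).
\]
For small $\gamma$ this tends to $0$ unless $c$ is a global minimizer. Since $\mu_*(D)\to1$ and $\rho$ can be arbitrarily small, the theorem follows.
\end{proof}

\section{On the control system}\label{control}

This section is deterministic. Fix $m\in\cM$, and put $H_A:=\frac1N\sum_{i\in A}H_i$. Solving the linear version of \eqref{ode} from $\hat x$ gives
\begin{equation}\label{letter}
J_{(A,t)}=I-\Big(\int_0^te^{-sH_A}ds\Big)H=I-tH+\frac{t^2}2H_AH+O(t^3).
\end{equation}

\subsection{The flatness index}

\begin{proof}[Proof of Proposition \ref{flat}]
Multiplying all $H_i$ by $s$ has the same effect on $J_w$ as multiplying all durations by $s$. This proves the scaling property.

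During a letter $(A,t)$, the linear system reads
\[
\dot x=-Hx+\frac1N\sum_{i\notin A}H_i(x-y^i).
\]
Start it from $\hat x$, and let $R(s)$ be the running maximum of $|x(s)|$. It also bounds all table entries. As $H$ is positive definite,
\[
\frac d{ds}|x|\leq2M_m\Big(1-\frac{|A|}N\Big)R\leq2M_mR\ln\frac N{|A|}.
\]
Hence $|J_w|\leq e^{2M_m\cost(w)}$, which is the lower bound.

For the upper bound, take $t=8/\Lambda_m$ and $|A|=\lfloor N\Lambda_m/(8M_m)\rfloor$. Then $|A|\geq N\Lambda_m/(16M_m)$ and $t|H_A|\leq1$. The symmetric matrix $P:=\int_0^te^{-sH_A}ds$ therefore has all its eigenvalues at least $t(1-e^{-1})\geq5/\Lambda_m$. Since $PH$ is similar to $H^{1/2}PH^{1/2}$, it has an eigenvalue at least $5$. So $|J_{(A,t)}^j|\geq4^j$ for all $j$. This implies $a_m\leq t\ln(N/|A|)/\ln4$, and the stated bound follows.
\end{proof}

\begin{lemma}\label{contract}
If $0<a<a_m$, then $\|\bJ_w\|\leq Ce^{\cost(w)/a-\kappa|w|}$ for all words $w$.
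\end{lemma}

\begin{proof}
Fix $a'\in(a,a_m)$, so that $|J_w|\leq Ce^{\cost(w)/a'}$ for all $w$. We first extend this bound to $\bJ_w$.

Let $u$ be the letter $(\cN\setminus\{i\},t)$. The only non-zero component of $\bJ_u\hat x-\widehat{J_ux}$ is its $i$th table entry, which equals $(I-J_u)x$. By \eqref{letter}, $I-J_u$ is invertible for small $t>0$. Hence the state space has a basis of vectors of the form $\bJ_u\hat x$, where $u$ is such a letter or $(\cN,0)$. The first component of $\bJ_w\bJ_u\hat x$ is $J_{uw}x$. So the first component of $\bJ_wz$ has norm at most $Ce^{\cost(w)/a'}\|z\|$. Every table entry of $\bJ_wz$ is either an entry of $z$ or the first component of $\bJ_{w'}z$ for an initial segment $w'$ of $w$. Thus
\begin{equation}\label{b1}
\|\bJ_w\|\leq Ce^{\cost(w)/a'}.
\end{equation}

Let $\lambda$ be the least eigenvalue of $H$. A letter $(\cN,t)$ multiplies $\|z\|$ by at most $e^{-\lambda t}$, and any other letter by at most $e^{Mt}$. The other letters have total duration at most $N\cost(w)$. Therefore
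\begin{equation}\label{b2}
\|\bJ_w\|\leq e^{(M+\lambda)N\cost(w)-\lambda|w|}.
\end{equation}
Multiply the $(1-\theta)$th power of \eqref{b1} by the $\theta$th power of \eqref{b2}, with $\theta>0$ small.
\end{proof}

\begin{lemma}\label{amplify}
Let Assumption \ref{generic} hold and let $a>a_m$. There is a finite set $\mathcal W$ of words such that every $v\in\R^d$ satisfies $|J_wv|\geq4e^{\cost(w)/a}|v|$ for some $w\in\mathcal W$.
\end{lemma}

\begin{proof}
For $v\neq0$, the span of all the vectors $J_uv$ is invariant under every $J_{(A,t)}$. By \eqref{letter} it is invariant under $H$ and under each $H_iH$, hence under each $H_i$. So it equals $\R^d$.

By compactness of the unit sphere, there is then a finite set $\mathcal U$ of words such that
\[
\max_{u\in\mathcal U}|PJ_uv|\geq\kappa|P||v|\qquad\mbox{for all matrices }P\mbox{ and all }v.
\]
By \eqref{index}, we can find $w_0$ with $|J_{w_0}|e^{-\cost(w_0)/a}$ as large as we wish. The words $u\,(\cN,0)\,w_0$, $u\in\mathcal U$, then have the required property.
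\end{proof}

\subsection{Controllability}

\begin{proposition}\label{reach}
There is $N_0$, depending only on $U$ and $M$, with the following property. If $N\geq N_0$ and Assumption \ref{generic} holds, then there is $\delta_0>0$ such that, whenever $m,m'\in\cM$ and $0<|x-m|\leq\delta_0$, some word $w$ satisfies $\phi_w(x)=m'$.
\end{proposition}

The idea is that, for large $N$, the letter $(\{1\},t)$ is nearly one step of gradient descent with step size $t$, and $t$ need not be small. We use such steps first to fill a small ball around $m$, and then to expand this ball.

\begin{claim}\label{fill}
Let Assumption \ref{generic} hold, and let $N$ exceed a bound depending only on $H$ and $M$. For every $v\neq0$ there are a word $w$ and a closed ball $Q\subset(0,\infty)^d$ such that the map
\begin{equation}\label{family}
t\mapsto J_{(\{1\},t_d)}\cdots J_{(\{1\},t_1)}J_wv
\end{equation}
is injective on $Q$ and vanishes at an interior point of $Q$.
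\end{claim}

\begin{proof}
Use orthonormal coordinates in which $H=\mathrm{diag}(\lambda_1,\ldots,\lambda_d)$, and let $|\cdot|_\infty$ be the maximum norm. Let $\cK$ be the closure of the set of all $sJ_wv$, where $s\in\R$ and $w$ is a word. It is invariant under scalar multiplication and under every $J_w$.

\emph{Step 1: removing a set of coordinates.} Fix a non-empty $E\subset\{1,\ldots,d\}$ with complement $E'$, and fix $\theta\in(0,1]$. Put
\[
\Sigma:=\{x:\ |x|_\infty\leq2,\ |x_j|\geq\theta/2\mbox{ for }j\in E\},\qquad\Gamma(t,x):=\Big(\prod_{j\in E}J_{(\{1\},t_j)}\Big)x,
\]
where $t\in(0,\infty)^E$ and the factors are ordered as in \eqref{family}. We have $|H_{\{1\}}|\leq M/N$. So by \eqref{letter}, on bounded sets $\Gamma$ is within $O(1/N)$ in the $C^1$ norm of the map $\Gamma^0$ with components
\[
\Gamma^0_l(t,x):=x_l\prod_{j\in E}(1-t_j\lambda_l).
\]
The implied constant depends only on $M$, $d$ and the bounded set.

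Let $t^*:=(1/\lambda_j)_{j\in E}$ and $x\in\Sigma$. The $\lambda_j$ are distinct, so the following hold.
\begin{itemize}
\item $\Gamma^0_E(t^*,x)=0$, and $\partial_t\Gamma^0_E(t^*,x)$ is diagonal and invertible.
\item For fixed $x_E$, the derivative of $\Gamma^0$ in $(t,x_{E'})$ at $(t^*,0)$ is diagonal and invertible.
\item If $Q$ is a small closed ball around $t^*$, then all zeros of $\Gamma^0$ in $Q\times\Sigma$ have $(t,x_{E'})=(t^*,0)$.
\end{itemize}
For large $N$, all zeros of $\Gamma$ in $Q\times\Sigma$ therefore have $(t,x_{E'})$ close to $(t^*,0)$. We apply the inverse function theorem, uniformly on the compact set $\Sigma$. It provides $Q$, $s_0>0$, $C_0$ and $N'$, depending only on $H,M,E,\theta$, such that the following hold for $N\geq N'$.
\begin{enumerate}
\item[(a)] For $x\in\Sigma$, the map $\Gamma_E(\cdot,x)$ is injective on $Q$, and the image of the interior of $Q$ contains $[-s_0,s_0]^E$. Also, $|\Gamma|_\infty\leq C_0$ on $Q\times\Sigma$.
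\item[(b)] For a given $x_E$, the map $\Gamma$ has at most one zero in $Q\times\Sigma$. At such a zero, the range of $\partial_t\Gamma$ is the graph of a linear map $\R^E\to\R^{E'}$ of norm at most $1$ for $|\cdot|_\infty$.
\end{enumerate}

\emph{Step 2: gaining one coordinate.} Say that $\mathsf P(k,\theta)$ holds if $\cK$ contains a vector $x^0$ with $|x^0|_\infty=1$ that has $k$ coordinates of modulus at least $\theta$. Clearly $\mathsf P(1,1)$ holds. Assume $\mathsf P(k,\theta)$ with $k<d$, and apply Step 1 to the set $E$ of these $k$ coordinates. We show that $\mathsf P(k+1,s_0/C_0)$ holds if $N\geq N'$.

For $x\in\cK\cap\Sigma$ and $s\in[0,s_0]$, let $y_x(s)$ be the value of $\Gamma(t,x)$ at the point $t\in Q$ where $\Gamma_E(t,x)=(s,\ldots,s)$. By (a), this is a continuous curve in $\cK$. Suppose that $y_x(0)\neq0$ for some $x$. Then either $|y_x(s)_{E'}|_\infty=s$ for some $s>0$, or $s_0<|y_x(s_0)_{E'}|_\infty\leq C_0$. In both cases, normalizing that point of the curve proves $\mathsf P(k+1,s_0/C_0)$.

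It remains to exclude the case where $y_x(0)=0$ for all $x\in\cK\cap\Sigma$. In that case, by (b), a point of $\cK\cap\Sigma$ is determined by its coordinates in $E$. Let $t^0\in Q$ satisfy $\Gamma(t^0,x^0)=0$, and let $\mathcal V$ be the range of $\partial_t\Gamma(t^0,x^0)$. This subspace has dimension $k$. It lies in $\cK$, because its elements are limits of vectors $\Gamma(t^0+s\tau,x^0)/s$ as $s\to0$.

If $x\in\cK\cap\Sigma$, then by (b) the point of $\mathcal V$ above $x_E$ also lies in $\cK\cap\Sigma$, so it equals $x$. Thus $\cK\cap\Sigma\subset\mathcal V$. In particular $\mathcal V$ contains $x^0$, which is an interior point of $\Sigma$.

Hence, for all $x\in\mathcal V$ near $x^0$, all $i$ and all small $t$, we have $J_{(\{i\},t)}x\in\cK\cap\Sigma\subset\mathcal V$. By \eqref{letter}, $Hx$ and $H_iHx$ belong to $\mathcal V$. These $x$ span $\mathcal V$, and $H$ is invertible. So $\mathcal V$ is invariant under every $H_i$, which contradicts Assumption \ref{generic}.

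\emph{Step 3.} At each stage there are finitely many choices of $E$. By induction, $\mathsf P(d,\theta)$ therefore holds with $\theta$ and the lower bound on $N$ depending only on $H$ and $M$. Apply Step 1 with $E=\{1,\ldots,d\}$. Since $\cK$ meets the interior of $\Sigma$, some vector $sJ_wv$ lies in $\Sigma$. Now (a) proves the claim.
\end{proof}

\begin{claim}\label{expand}
If $N$ exceeds a bound depending only on $U$ and $M$, then for every $s>0$ there is a word $w$ with $\cM\subset\phi_w(B(m,s))$.
\end{claim}

\begin{proof}
Choose $\lambda,\rho>0$ such that $\langle F(x),x-m\rangle\geq\lambda|x-m|^2$ on $B(m,\rho)$. Choose $t$ such that
\[
K:=t\lambda/2-1>\max\{2,\mathrm{diam}(\cM)/\rho\}.
\]
Let $N\geq2Mt$ and put $\phi:=\phi_{(\{1\},t)}$. Started from $\hat x$, equation \eqref{ode} reads
\[
\dot x(u)=-F(x)-\frac1N\big(F_1(x(u))-F_1(x)\big).
\]
Gronwall's lemma gives
\[
|\phi(x)-x+tF(x)|\leq\frac{Mt^2}{2N}e^{Mt/N}|F(x)|\leq\frac t2|F(x)|.
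\]
Let $s\leq\rho$ and $|q-m|<Ks$. On the sphere $|x-m|=s$ we have $|F(x)|\geq\lambda s$, and hence
\[
|\phi(x)-q+tF(x)|<\frac t2|F(x)|+(1+K)s\leq t|F(x)|.
\]
So $\phi-q$ has the same Brouwer degree on $B(m,s)$ as $-F$, namely $(-1)^d$. Thus $q\in\phi(B(m,s))$.

It follows that $\phi(B(m,s))\supset B(m,2s)$ for all $s\leq\rho$, and that $\phi(B(m,\rho))\supset\cM$. A suitable iterate of $\phi$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{reach}]
Take $N_0$ such that both claims apply at every $m\in\cM$. Fix $m$ and a unit vector $v$. Write the map \eqref{family} as $t\mapsto J_{w(t)}v$, where $w(t)$ is the corresponding word. This map has degree $\pm1$ at $0$ on $Q$, and it is bounded away from $0$ on the boundary of $Q$. By \eqref{lin}, it is the uniform limit on $Q$ of the continuous maps
\[
t\mapsto\frac{\phi_{w(t)}(m+sv')-m}{s},\qquad s\downarrow0,\ v'\to v.
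\]
So for small $s$ and for $v'$ close to $v$, the points $\phi_{w(t)}(m+sv')$, $t\in Q$, cover a ball around $m$.

By compactness of the unit sphere, there is $\delta_0>0$ such that, for $0<|x-m|\leq\delta_0$, the set of all points $\phi_w(x)$ contains a ball around $m$. The maps $\phi_w$ are closed under composition, so by Claim \ref{expand} this set contains $\cM$.
\end{proof}

\end{document}
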